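# Lossless Decoding with Empirical Coordination Constraint for Sources with Memory: Worst-Case Limits and Efficient Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes a source and a correlated sequence of channel states. The decoder must recover the source exactly, while the channel inputs stay empirically coordinated with source and state. Le Treust solved this problem for i.i.d. pairs. We allow arbitrary memory, and prescribe only the joint type of source and state and a bound on the code length of the source under a given model. Alphabets are finite, the channel is memoryless, and the terminals share randomness.

We obtain a single-letter constraint which, outside boundary cases, decides whether all such sequences can be transmitted. We then ask what remains when the model is a black box and exhaustive search is forbidden. If the model returns next-symbol probabilities, a polynomial scheme reaches the same limit on sequences whose type and code length are evenly spread in time. This covers all stationary ergodic pairs. Without that condition, exponentially many calls to the model can be necessary. We then determine the polynomial limit for deterministic channels and for channels with enough erasing states, and bound it for the others. If the model is only a compressor, we determine the polynomial limit for every channel.

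## I. Introduction

Gel'fand and Pinsker [1] found the capacity of a memoryless channel whose i.i.d. states are known in advance to the encoder. In reversible data hiding [2] and state amplification [3], the decoder must also learn the states. Empirical coordination [4], [5] requires the joint type of the signals to be close to a target. Le Treust [6] brought these questions together. In his model, an i.i.d. source $U$ is correlated with the state $S$, decoding is lossless, and the input $X$ is coordinated with both. A target is achievable if

$$\max_W\ \Big(I(U,W;Y)-I(W;S|U)-H(U)\Big) \tag{1}$$

is positive, and is not achievable if (1) is negative. His main application is the least distortion between source and channel input that permits lossless decoding. It tells how many symbols of a file must be changed to make the file its own error-correcting code.

Texts and images, for which one would ask this question, are far from i.i.d. In ordinary communication this is no obstacle, because the source can be compressed first. Here the input must stay close to the uncompressed file. What then replaces (1), and can the new limit be reached without searching through exponentially many files?

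We answer in the worst case over all sources with a given joint type and code length.

- With unlimited computation, the hardest source is a time-sharing of i.i.d. sources. This gives a single-letter limit (Theorem III.1).
- With black-box next-symbol probabilities, the same limit is reached in polynomial time if type and code length are evenly spread in time. Without this condition there can be a strict computational gap (Theorem III.2, Corollary III.4).
- With a black-box compressor, a polynomial scheme can either ignore the memory or embed the compressed file by Gel'fand–Pinsker coding. Exceeding both limits takes exponentially many calls to the model (Theorem III.5).

The differences can be large. Take a balanced binary file that compresses to half its length, and a channel that flips one bit in a thousand. With a predictor, a polynomial scheme changes fewer than 0.4% of the bits. With a compressor, it must change more than 11% in the worst case.

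The cause of the gap is that predictions depend on the past of the source. A decoder that tests whole sequences obtains them for free. An efficient decoder obtains them only after decoding that past. Until then, even a perfectly predictable part of the source acts as an unknown channel state.

Sec. II gives the model and Sec. III the results. Sec. IV relates them to earlier work, Sec. V evaluates them for binary sources, and Sec. VI concludes. The proofs are in App. A–D.

## II. System Model

All alphabets are finite and logarithms are in base 2. Distances between distributions are in total variation. We write $h$ for the binary entropy, $h^{-1}$ for its inverse with values in $[0,1/2]$, and $p\star q=p(1-q)+q(1-p)$.

We fix a distribution $\mathcal P_{\sf us}$, a memoryless channel $\mathcal T(y|x,s)$, and a nonempty closed convex *target set* $\mathcal Q$ of distributions of the form $\mathcal P_{\sf us}\otimes Q(x|u,s)\otimes\mathcal T(y|x,s)$. A singleton gives the coordination constraint of [6]. The set $\{\mathbb E\,d(U,X)\le D\}$ gives its distortion problem.

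**Definition II.1.** A *model* is one of the following black boxes.

- A *predictor* returns a distribution $\mathsf P(\cdot|u^{i-1})$ for every prefix $u^{i-1}$. A sequence has rate at most $R$ if $\sum_{i=1}^n-\log \mathsf P(u_i|u^{i-1})\le nR$.
- A *compressor* of rate $R$ is a pair of maps $\phi:\mathcal U^n\to\mathcal M\cup\{\bot\}$ and $\psi:\mathcal M\to\mathcal U^n$, where $|\mathcal M|=\lfloor 2^{nR}\rfloor$. A sequence has rate at most $R$ if $\phi(u^n)\ne\bot$. We require $\psi(\phi(u^n))=u^n$ for these sequences.

**Definition II.2.** A pair $(u^n,s^n)$ is $(R,\eta)$-*admissible* if $u^n$ has rate at most $R$ and the type of the pair is within $\eta$ of $\mathcal P_{\sf us}$.

For a predictor, an admissible pair is *steady* if the following holds on every interval $I\subset\{1,\dots,n\}$. Each letter $(u,s)$ occurs $|I|\mathcal P_{\sf us}(u,s)\pm\eta n$ times, and
$$\sum_{i\in I}-\log \mathsf P(u_i|u^{i-1})\le |I|R+\eta n .$$

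*Coding process.* The encoder sees $(u^n,s^n)$ and sends $X^n$. The decoder sees $Y^n$ and returns $\hat U^n$. Both may call the model and use shared randomness. Together they form a *scheme*. The scheme *succeeds* with tolerance $\varepsilon$ if $\hat U^n=u^n$ and the type of $(u^n,s^n,X^n,Y^n)$ is within $\varepsilon$ of $\mathcal Q$.

A scheme is *polynomial* if both terminals use $n^{O(1)}$ calls, random variables and arithmetic operations on real numbers. The exponent may depend on the problem data and on $\varepsilon$, but not on the model.

**Definition II.3.** A class of schemes *achieves* $R$ if for every $\varepsilon>0$ there are $\eta>0$, $\bar n$ and a scheme in the class with the following property. For every $n\ge\bar n$, every model and every $(R,\eta)$-admissible pair, it succeeds with tolerance $\varepsilon$ with probability at least $1-\varepsilon$. Achievability *on steady pairs* is defined in the same way.

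The guarantee holds for each individual pair. If the pair is drawn from a given law, the shared randomness can be fixed, which gives a deterministic code as in [6].

With unlimited calls, the two kinds of model are equivalent. A predictor gives rate at most $R$ to at most $2^{nR}$ sequences. Conversely, the uniform law on any such set defines a predictor.

## III. Channel State Correlated with a Source with Memory

A *splitting* is a distribution $\mathcal P_{\sf bus}$ with marginal $\mathcal P_{\sf us}$, where $B$ takes finitely many values. Let $\mathbb Q(\mathcal P_{\sf bus})$ be the set of distributions
$$\mathcal P_{\sf bus}\otimes Q(w,x|b,u,s)\otimes\mathcal T(y|x,s),$$
with $W$ finite, whose marginal on $(U,S,X,Y)$ lies in $\mathcal Q$. Define

$$\gamma=I(U,W;Y|B)-I(W;S|U,B)-H(U|B), \tag{2}$$

$$\Gamma(R)=\inf_{\mathcal P_{\sf bus}:\,H(U|B)\le R}\ \sup_{\mathbb Q(\mathcal P_{\sf bus})}\gamma . \tag{3}$$

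**Theorem III.1 (Unlimited Complexity).**

1) If $\Gamma(R')>0$ for some $R'>R$, then $R$ is achievable.

2) If $\Gamma(R')<0$ for some $R'<R$, then $R$ is not achievable, even on steady pairs.

3) In (3) it suffices to take $|\mathcal B|\le|\mathcal U||\mathcal S|+1$ and $|\mathcal W|\le|\mathcal B||\mathcal U||\mathcal S||\mathcal X|+1$.

As in [6], we leave aside the case where the information constraint equals zero.

Efficient decoding involves two variants of (3). The first is

$$\Gamma^-(R)=\inf_{\mathcal P_{\sf bus}:\,H(U|B)\le R}\ \sup_{\mathbb Q(\mathcal P_{\sf bus})}\Big(\gamma-I(W;B|Y)\Big). \tag{4}$$

For the second, give $B$ a distinguished letter $\diamond$. Put $V=U$ when $B\neq\diamond$, and $V=\diamond$ otherwise. Define

$$\Gamma^+(R)=\inf_{\mathcal P_{\sf bus}:\,H(V|B)\le R}\ \sup_{\mathbb Q(\mathcal P_{\sf bus})}\Big(I(V,W;Y|B)-I(V,W;U,S|B)\Big). \tag{5}$$

Where $B\ne\diamond$, the expression in (5) is the one in (2). Where $B=\diamond$, the source uses no code length and acts as a channel state.

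**Theorem III.2 (Polynomial Schemes with a Predictor).**

1) If $\Gamma(R')>0$ for some $R'>R$, then polynomial schemes achieve $R$ on steady pairs.

2) If $\Gamma^-(R')>0$ for some $R'>R$, then polynomial schemes achieve $R$ on all admissible pairs.

3) If $0\le\kappa<-\Gamma^+(R')$ for some $R'<R$, then schemes whose decoder makes at most $2^{\kappa n}$ calls do not achieve $R$.

Part 3 puts no limit on the encoder, or on the decoder's computation between calls.

**Corollary III.3 (Stationary Ergodic Pairs).** Consider the stationary ergodic processes $(U_i,S_i)$ with marginal $\mathcal P_{\sf us}$ whose source has entropy rate less than $R$. Use the conditional probabilities of the source as predictor.

- If $\Gamma(R')>0$ for some $R'>R$, then for each $\varepsilon$ one polynomial scheme succeeds on every such process with probability at least $1-2\varepsilon$, once $n$ is large enough for that process.
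- If $\Gamma(R')<0$ for some $R'<R$, then there are a tolerance and a hidden Markov process in this class for which the success probability of every code tends to zero.

Now take $B$ constant and define

$$\Gamma_0=\sup_{\mathbb Q(\mathcal P_{\sf us})}\gamma,\qquad C=\sup_{\mathbb Q(\mathcal P_{\sf us})}\Big(I(W;Y)-I(W;U,S)\Big). \tag{6}$$

Thus $\Gamma_0$ is the i.i.d. constraint (1), and $C$ is the Gel'fand–Pinsker capacity under the target constraint when the source is counted as part of the state.

**Corollary III.4 (Exact Limits without Steadiness).** Let the model be a predictor.

- If $Y$ is a function of $(X,S)$, then $\Gamma^-=\Gamma$. Polynomial schemes reach the limit of Theorem III.1.
- Suppose that the output is an erasure symbol exactly when $S$ lies in a set $\mathcal S_0$, and that $C<\mathbb P(S\in\mathcal S_0)\,H(U|S\in\mathcal S_0)$. Then polynomial schemes achieve every $R<C$, and every $R>C$ requires exponentially many calls.

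Sec. V gives a channel of the second kind whose unlimited limit is strictly larger than $C$.

**Theorem III.5 (Polynomial Schemes with a Compressor).**

1) Polynomial schemes achieve $R$ if $R<C$ or if $\Gamma_0>0$.

2) If $0\le\kappa<\min\{R-C,\,-\Gamma_0\}$, then schemes whose decoder makes at most $2^{\kappa n}$ calls do not achieve $R$.

Achievability is proved in App. A and B, the converses in App. C, and the remaining statements in App. D.

## IV. Comparison with Previous Work

**Corollary IV.1.**

- We always have $\Gamma(R)\ge\Gamma_0$, with equality when $R\ge H(U)$. In that case Theorem III.1 gives the constraint of [6].
- Without state and without coordination, $C$ is the Shannon capacity and $\Gamma(R)=C-R$ for $R\le H(U)$. There is then no computational gap.

Kalker and Willems [2] solved reversible embedding for i.i.d. hosts. Embedding compressed data in the host is the method of Fridrich, Goljan and Du [7]. Theorem III.5 shows that this kind of method and the i.i.d. method exhaust what a black-box compressor offers to an efficient decoder.

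Tan [8] gave a multi-letter capacity formula for Gel'fand–Pinsker channels with general states. Merhav [9] studied source-channel coding of individual sequences by finite-state machines. These works do not give the worst-case formula (3) or bounds on calls to a model. Marić, Goldsmith, Kramer and Shamai [10] obtained an achievable rate with two branches when the interference is a codeword. Their decoder is unrestricted. The two branches of Theorem III.5 come instead from the limit on calls.

Several tools are borrowed.

- Lemma A.2 is the finite form of the Poisson matching lemma of Li and Anantharam [11].
- The stack in Lemma B.2 follows recursive embedding [2] and bits-back coding [12].
- Lemma C.1 combines the auxiliary variable of [1], [6], Marton's coupling [13], and a change of measure as in [14].
- Changing a random oracle at one point is a standard black-box argument. Random oracles were used to limit compression in [15].
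- Lemma D.1 is an entropy form of Harper's inequality [16]. For Kolmogorov complexity, see [17].

## V. Numerical Results for Binary Sources

Let $U$ be uniform on $\{0,1\}$, let there be no state, and let the channel be binary symmetric with crossover probability $0<\nu<1/2$. The target is $\mathbb P(X\ne U)\le D$.

By [18], the capacity $C$ is then the upper concave envelope $C_\nu(D)$ of $\max\{h(D)-h(\nu),0\}$ on $[0,1/2]$. It is linear up to $D=1-2^{-h(\nu)}$ and equals $h(D)-h(\nu)$ beyond that point.

**Proposition V.1.** Let $0<R<1-h(\nu)$, and put
$$p=h^{-1}(R),\qquad t=h^{-1}\big(R+h(\nu)\big),\qquad q=\frac{t-\nu}{1-2\nu}.$$
The infimum of the distortions $D$ for which $R$ is achievable is:

- (a) $q-p$ for unlimited schemes, and for polynomial schemes with a predictor on steady pairs;
- (b) between $q-p$ and $t-p$ for polynomial schemes with a predictor on all admissible pairs, where $t-q\le\nu$;
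- (c) $C_\nu^{-1}(R)$ for polynomial schemes with a compressor.

As $\nu\to0$, the values (a) and (b) tend to zero, whereas (c) tends to $p>0$. For $R=1/2$ we obtain:

| $\nu$ | (a) | (b), upper bound | (c) |
|---|---|---|---|
| $10^{-2}$ | 0.0213 | 0.0287 | 0.1387 |
| $10^{-3}$ | 0.00304 | 0.00382 | 0.1138 |
| $10^{-4}$ | 0.00041 | 0.00049 | 0.1105 |

Now add a binary state, independent of $U$ under $\mathcal P_{\sf us}$, that erases the output with probability $e\in[1/2,1)$. Take the target $\mathbb P(X\ne U)\le(1-e)D$, with $0<D\le1/2$.

**Proposition V.2.** With a predictor, the supremum of the achievable rates is:

- $(1-e)\big(h(D\star\nu)-h(\nu)\big)$ for unlimited schemes, and for polynomial schemes on steady pairs;
- $(1-e)\,C_\nu(D)$ for polynomial schemes on all admissible pairs.

For $e=1/2$, $\nu=0.11$ and $D=0.1$, these rates are $0.099$ and $0.064$. Steadiness therefore cannot be removed from Theorem III.2, part 1.

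## VI. Conclusion

For lossless decoding with empirical coordination, the worst case over sources with arbitrary memory has a single-letter description. Whether it can be reached efficiently depends on the access given to the model. A predictor suffices for steady pairs and for deterministic channels. A compressor leaves only two elementary methods, and can increase the required distortion by an unbounded factor.

For a predictor, non-steady pairs and a general noisy channel, we have only the bounds $\Gamma^-$ and $\Gamma^+$. The exact polynomial limit in that case remains open. Our lower bounds concern black-box schemes, and the exponents of our polynomial schemes grow as the rate approaches the limit.

## Appendix A. Achievability of Theorem III.1

### Quantizing the predictor

Fix $R<R'$ and put $\rho=(R'-R)/2$. Choose a finite set $\mathcal B$ of distributions on $\mathcal U$ such that every distribution $p$ has some $b\in\mathcal B$ with $b(u)\ge2^{-\rho}p(u)$ for all $u$. To obtain such a set, mix $p$ with a little of the uniform law and round.

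Let $b_i$ be the first such element for $p=\mathsf P(\cdot|u^{i-1})$. It is a function of $u^{i-1}$. Write $a_i=(b_i,u_i,s_i)$. Entropy is at most cross-entropy, so the type of $(a_i)_{i\in I}$ on any interval $I$ satisfies

$$H(U|B)\le\frac1{|I|}\sum_{i\in I}-\log b_i(u_i)\le\rho+\frac1{|I|}\sum_{i\in I}-\log\mathsf P(u_i|u^{i-1}). \tag{7}$$

### A finite family of strategies

A *strategy* $\theta$ consists of a kernel $Q_\theta(w,x|a)$ and a strictly positive kernel $\mu_\theta(u,w|b,y)$, called the metric. Given $a=(b,u,s)$, draw $(W,X,Y)$ from $Q_\theta$ and $\mathcal T$. The *score* and its mean are

$$\xi=\log\frac{\mu_\theta(u,W|b,Y)}{Q_\theta(W|a)},\qquad g_\theta(a)=\mathbb E[\xi\,|\,a]. \tag{8}$$

Over a finite family of strategies, the scores are almost surely bounded by a constant.

**Lemma A.1.** Suppose that $\Gamma(R')>0$, and let $\varepsilon>0$. There are $\delta,\eta_0>0$ and a finite family $\Theta$ with the following property. Let $P$ be any law on $\mathcal B\times\mathcal U\times\mathcal S$ with $H(U|B)\le R'$ whose $(U,S)$-marginal is within $\eta_0$ of $\mathcal P_{\sf us}$. Then some $\theta\in\Theta$ has $\mathbb E_P\,g_\theta\ge5\delta$ and induces a law of $(U,S,X,Y)$ within $\varepsilon/4$ of $\mathcal Q$.

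*Proof.* Let $\mathcal K$ be the compact set of splittings on this alphabet with $H(U|B)\le R'$. For $P\in\mathcal K$, choose an element of $\mathbb Q(P)$ with $\gamma>0$. Extend its kernel arbitrarily to letters of probability zero. We have

$$\gamma=H(W|B,U,S)-H(U,W|B,Y). \tag{9}$$

Hence a positive metric close to the conditional law of $(U,W)$ given $(B,Y)$ has positive mean score.

The mean score and the induced law are linear in $P$. On an open neighbourhood of $P$, the same strategy therefore keeps half of its mean score and stays within $\varepsilon/4$ of $\mathcal Q$. Finitely many such neighbourhoods cover $\mathcal K$. By compactness, they also cover all the laws in the statement when $\eta_0$ is small. ∎

### The race

Let $\Omega$ be finite and let $(E_\omega)_{\omega\in\Omega}$ be shared independent exponential variables of mean one. For a distribution $p$ on $\Omega$, the *winner* $\omega(p)$ is the minimizer of $E_\omega/p(\omega)$.

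**Lemma A.2** ([11]). The winner $\omega(p)$ has law $p$. If $q$ is a random distribution, conditionally independent of $(E_\omega)$ given $\omega(p)$, then
$$\mathbb P\big(\omega(q)\ne\omega(p)\big)\le\mathbb E\min\Big\{1,\frac{p(\omega(p))}{q(\omega(p))}\Big\}.$$

*Proof.* The variables $E_\omega/p(\omega)$ are exponential with rates $p(\omega)$. Thus the winner has law $p$, and the minimum $\tau$ is an independent exponential variable of mean one.

Condition on the winner $\omega$, on $\tau$ and on $q$. Every other $E_{\omega'}$ equals $\tau p(\omega')$ plus an exponential variable of mean one. It beats $\omega$ under $q$ only if $E_{\omega'}\le\tau p(\omega)q(\omega')/q(\omega)$. The probability of this event is at most the right-hand side. Sum over $\omega'$ and average over $\tau$. ∎

### Proof of part 1

Take $\eta=\eta_0$. By (7), Lemma A.1 applies to the type of $a^n$ and gives a strategy $\theta$. Use one race on $\Theta\times\mathcal U^n\times\mathcal W^n$.

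- *Encoding function.* The distribution $p$ fixes the true $(\theta,u^n)$ and gives $w^n$ the law $\prod_iQ_\theta(w_i|a_i)$. The encoder computes the winner and draws each $X_i$ from $Q_\theta(x|a_i,W_i)$.
- *Decoding function.* The decoder computes the winner for

$$q(\theta',u'^n,w'^n)=\frac1{|\Theta|}\prod_{i=1}^n\mu_{\theta'}(u'_i,w'_i|b'_i,Y_i), \tag{10}$$

where $b'_i$ is computed from the candidate prefix $u'^{\,i-1}$.

Since $b_i'$ depends only on earlier letters, summing (10) from the last position to the first shows that $q$ is a distribution.

The triples $(W_i,X_i,Y_i)$ are independent, with the laws prescribed by $\theta$. At the encoder's winner,
$$\log(p/q)=\log|\Theta|-\sum_i\xi_i ,$$
and the sum has mean at least $5\delta n$. By Hoeffding's inequality [19] and Lemma A.2, the decoding error tends to zero.

The mean of the joint type is within $\varepsilon/4$ of $\mathcal Q$, and the type concentrates around its mean by independence. Both estimates are uniform in the model and the pair. ∎

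## Appendix B. Achievability of Theorems III.2 and III.5

We replace the large race by independent races on blocks whose lengths lie in $[\ell,2\ell]$. On $N$ positions we take $\ell=\lceil c\log N\rceil$, for a large constant $c$. Each race will have $2^{O(\ell)}$ entries and will need $2^{O(\ell)}$ calls, so the schemes are polynomial. Throughout, $N$ is large.

### A pass that does not use the model

In the next lemma, the metrics have the form $\mu_\theta(w|y)$ and the score is $\log\big(\mu_\theta(W|Y)/Q_\theta(W|a)\big)$. The letters $a_i$ are known to the encoder and include the states.

**Lemma B.1.** Fix a finite family $\Theta$ and $\delta>0$. Suppose that the encoder chooses $\theta$ with $\bar g=\frac1N\sum_ig_\theta(a_i)\ge2\delta$, and a message of at most $N(\bar g-2\delta)$ bits. A polynomial scheme ensures the following.

(i) Whatever the message, the $(W_i,X_i,Y_i)$ are independent, with the laws prescribed by $\theta$.

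(ii) The decoder recovers $\theta$, $W^N$ and the message with probability at least $1-1/N$.

*Proof.* Apply a shared uniform permutation to the positions and cut them into blocks. Cut the message into pieces, giving a block of length $\ell'$ at most $\ell'(\bar g-\delta)$ bits. This is possible once $\delta\ell\ge1$.

In each block, run a race on triples $(\theta,m,w^{\ell'})$. Here $m$ is a bit string of length at most $k=\lceil2\ell\max|g|\rceil$. The encoder's $p$ fixes the true $(\theta,m)$ and gives $w^{\ell'}$ the law $\prod_iQ_\theta(w_i|a_i)$. The inputs are drawn as in App. A. This proves (i).

The decoder uses
$$q(\theta,m,w^{\ell'})=\frac{2^{-|m|}}{|\Theta|(k+1)}\prod_i\mu_\theta(w_i|Y_i).$$
At the encoder's winner,
$$\log(p/q)\le O(\log\ell)+\ell'(\bar g-\delta)-\sum_i\xi_i .$$

Apply Hoeffding's inequality to the values $g_\theta(a_i)$, sampled without replacement, and then to the independent variables $\xi_i-g_\theta(a_i)$. We get $\sum_i\xi_i\ge\ell'(\bar g-\delta/2)$, except with probability exponentially small in $\ell$.

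By Lemma A.2, each block fails with probability at most $2^{-c'\ell}$, where $c'>0$ depends only on $\Theta$, $\mathcal T$ and $\delta$. Choose $c=2/c'$ and take a union bound. ∎

### A sequential pass

We return to the metrics $\mu_\theta(u,w|b,y)$. Cut $\{1,\dots,N\}$ into fixed consecutive blocks. The encoder assigns a strategy $\theta_j\in\Theta$ to block $j$. For $i$ in that block, write $g_i=g_{\theta_j}(a_i)$. Put $d=K\ell$, where $K$ is an integer at least $2(\max|g|+\delta)+1$.

**Lemma B.2.** Suppose that an integer $\beta=O(N)$ satisfies

$$\beta+\sum_{i\le t}g_i-2\delta t\ge d\qquad\text{for all }0\le t\le N. \tag{11}$$

A polynomial encoder produces inputs with the prescribed product law, together with a string $\sigma$ of $\beta$ bits. From $(\sigma,Y^N)$, a polynomial decoder recovers $u^N$ with probability at least $1-1/N$. It also recovers an extra message of any agreed length at most $\beta+\sum_{i\le N}g_i-2\delta N$.

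*Proof.* The decoder keeps a stack of bits. Block $j$ removes $d$ bits from the stack and puts back
$$k_j=d+\Big\lfloor\sum_{i\in\text{block }j}(g_i-\delta)\Big\rfloor\in[0,2d]$$
bits. The heights of the stack are $\beta_1=\beta$ and $\beta_{j+1}=\beta_j-d+k_j$.

Once $\delta\ell\ge1$, each height is at least the left side of (11) at the corresponding block boundary. In particular, $\beta_j\ge d$ for all $j$.

*Encoding function.* Let $J$ be the last block. Let $\sigma_{J+1}$ be the extra message, padded to $\beta_{J+1}$ bits. For $j=J,\dots,1$, proceed as follows.

1. Write $\sigma_{j+1}=(m_j,\tau_j)$ with $|m_j|=k_j$. This is possible because $\beta_{j+1}-k_j=\beta_j-d\ge0$.
2. Run a race on tuples $(\theta,m,\mathbf u,\mathbf w,z)$. Here $\mathbf u$ and $\mathbf w$ are words on the block, $|m|\le2d$, and $z\in\{0,1\}^d$.
3. Use the distribution $p$ that fixes $\theta_j$, $m_j$ and the true source block, gives $\mathbf w$ the law $\prod_iQ_{\theta_j}(w_i|a_i)$, and makes $z$ uniform and independent.
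4. From the winner $(\mathbf w_j,z_j)$, draw the inputs as before and set $\sigma_j=(z_j,\tau_j)$.

Finally, output $\sigma=\sigma_1$. Given the races of the later blocks, $\mathbf w_j$ always has the prescribed law. Hence the whole sequence has the product law.

*Decoding function.* Before block $j$, the decoder knows $\sigma_j=(z_j,\tau_j)$ and the earlier source blocks. It uses
$$q(\theta,m,\mathbf u',\mathbf w',z)=\frac{\mathbf 1\{z=z_j\}\,2^{-|m|}}{|\Theta|(2d+1)}\prod_i\mu_\theta(u_i',w_i'|b_i',Y_i).$$
It computes $b_i'$ from the decoded prefix followed by the candidate letters. As in (10), $q$ is a distribution. The winner gives the source block and $m_j$, and hence $\sigma_{j+1}$.

*Error probability.* To bound the first error, give the decoder the true prefix and the true $\sigma_j$. Condition on the races of the later blocks. They determine $m_j$ and are independent of race $j$, so Lemma A.2 applies. At the encoder's winner,
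$$\log(p/q)=O(\log\ell)+k_j-d-\sum_i\xi_i\le O(\log\ell)-\delta\ell+\sum_i(g_i-\xi_i).$$
We conclude by Hoeffding's inequality and a union bound, as in Lemma B.1. ∎

*Passive form.* The same proof applies when this pass has a constant auxiliary variable and sends no input. In that case, replace $Y_i$ by observations $Z_i$ with laws determined by $a_i$ and the strategy. It is enough that the $Z_i$ be mutually independent and independent of the races of this pass.

### Proof of Theorem III.2, part 1

Take $\Theta,\delta,\eta_0$ from Lemma A.1. We first need a way to deliver the initial stack.

There are $s,x,x'$ with $\mathbb P(S=s)>0$ and $\mathcal T(\cdot|x,s)\neq\mathcal T(\cdot|x',s)$. Otherwise, data processing would give
$$\gamma=I(U,W;Y|B)-I(U,W;U,S|B)\le0$$
for every distribution, contrary to $\Gamma(R')>0$.

Let $W$ be an independent fair bit. Send $x'$ if $(W,S)=(1,s)$, and $x$ otherwise. Then $I(W;Y)>0=I(W;U,S)$. By Lemma B.1, this strategy carries some fixed rate $r_0>0$ on any long interval whose type is close enough to $\mathcal P_{\sf us}$.

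Choose $0<\alpha\le\min\{\varepsilon/4,1/2\}$ with $\alpha\lceil\log|\mathcal U|\rceil\le\delta$. Reserve the last $\lfloor\alpha n\rfloor$ positions, and put
$$N=n-\lfloor\alpha n\rfloor,\qquad\beta=\big\lfloor r_0\lfloor\alpha n\rfloor\big\rfloor .$$
Cut the first $N$ positions into $k$ nearly equal windows, where $k$ is fixed and
$$(\max|g|+2\delta)/k<r_0\alpha/2 .$$
Cut each window into blocks.

For small $\eta$, steadiness and (7) show that Lemma A.1 applies in every window. Use the resulting strategy on all blocks of that window.

Each complete window contributes a nonnegative amount to $\sum_i(g_i-2\delta)$. An incomplete window contributes at least $-r_0\alpha n/2-O(1)$. Thus (11) holds. At $t=N$ its left side is at least $2\delta N\ge\delta n$, so the extra message can hold the reserved source letters without compression.

The encoder applies Lemma B.2 and then sends $\sigma$ on the reserved positions by Lemma B.1. The type of these positions is close to $\mathcal P_{\sf us}$, again by steadiness. The decoder recovers $\sigma$, then $u^N$ and the reserved letters.

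Since $\mathcal Q$ is convex and $\alpha\le\varepsilon/4$, the mean joint type is within $\varepsilon/2$ of $\mathcal Q$. The type concentrates as in App. A. ∎

### Proof of Theorem III.2, part 2

Repeat the proof of Lemma A.1 with $\Gamma^-$ in place of $\Gamma$, using metrics of the form $\mu^{(1)}(w|y)\,\mu^{(2)}(u|b,w,y)$. This is valid because (9) gives
$$\gamma-I(W;B|Y)=H(W|B,U,S)-H(W|Y)-H(U|B,W,Y).$$
The mean score splits as $g=g^{(1)}+g^{(2)}$, where
$$g^{(1)}(a)=\mathbb E\log\frac{\mu^{(1)}(W|Y)}{Q(W|a)},\qquad g^{(2)}(a)=\mathbb E\log\mu^{(2)}(u|b,W,Y)\le0 .$$

Choose one strategy for the type of the whole sequence. Its average scores satisfy $\bar g^{(1)}+\bar g^{(2)}\ge5\delta$. Put $\beta=\lfloor n(\bar g^{(1)}-2\delta)\rfloor$. Since $g^{(2)}\le0$, for every $t\le n$ we have
$$\beta+\sum_{i\le t}g^{(2)}(a_i)-2\delta t\ge n(\bar g^{(1)}+\bar g^{(2)}-4\delta)-1\ge\delta n-1 .$$
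So (11) holds for the scores $g^{(2)}$.

The encoder computes $\sigma$ by the passive form of Lemma B.2, with metric $\mu^{(2)}$. It sends $\sigma$ over all $n$ positions by Lemma B.1, with metric $\mu^{(1)}$ and fresh randomness.

By Lemma B.1(i), the observations $Z_i=(W_i,Y_i)$ have the same product law for every $\sigma$. They are therefore independent of the races used to compute $\sigma$, as the passive form requires. The decoder recovers $(\sigma,W^n)$ and then $u^n$. Coordination follows as in App. A. ∎

### Proof of Theorem III.5, part 1

Take $a_i=(u_i,s_i)$.

If $R<C$, choose a distribution in $\mathbb Q(\mathcal P_{\sf us})$ with $I(W;Y)-I(W;U,S)>R$. Choose a positive metric close to the law of $W$ given $Y$. For small $\delta$ and $\eta$, every admissible pair has $\bar g\ge R+3\delta$. Send $\phi(u^n)$ by Lemma B.1, and let the decoder apply $\psi$.

If $\Gamma_0>0$, apply Lemma B.1 with the pair $(U,W)$ as auxiliary variable and an empty message. By (9), the mean score can be made positive. The decoder recovers the auxiliary sequence, which contains $u^n$.

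In both cases, coordination follows from Lemma B.1(i) when $\eta$ is small. ∎

## Appendix C. Converses

**Lemma C.1 (List Decoding).** Fix a splitting, a function $V=v(B,U)$, and $r,\kappa\ge0$. Suppose that

$$\sup_{\mathbb Q(\mathcal P_{\sf bus})}\Big(I(V,W;Y|B)-I(V,W;U,S|B)\Big)<r-\kappa . \tag{12}$$

Then there is $\rho>0$ such that the following holds for all large $n$.

Fix any $b^n$ in the support. Let the $A_i=(U_i,S_i)$ be independent with laws $\mathcal P_{\sf us|b}(\cdot|b_i)$. Let $M$ be independent of them and uniform on $\lfloor2^{nr}\rfloor$ values. Let $X^n$ be any function of $(M,A^n)$, and let $\mathcal L(Y^n)$ be any list of at most $2^{\kappa n+1}$ entries. Let $\mathcal F$ be the event that

- $(M,V^n)\in\mathcal L(Y^n)$,
- the type of $(b^n,A^n)$ is within $\rho$ of $\mathcal P_{\sf bus}$, and
- the type of $(A^n,X^n,Y^n)$ is within $\rho$ of $\mathcal Q$.

Then $\mathbb P(\mathcal F)\le2^{-\rho n}$.

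*Proof.* Otherwise there is a sequence of counterexamples with $\rho\to0$ and $n\to\infty$. The terms $o(1)$ below refer to this sequence.

Let $\mathcal G$ be the set of $(m,a^n)$ of positive probability with $\mathbb P(\mathcal F|m,a^n)\ge2^{-\rho n-1}$. Then $\mathbb P(\mathcal G)\ge2^{-\rho n-1}$. From now on, draw $(M,A^n)$ from its law conditioned on $\mathcal G$. The encoder and the channel are unchanged.

By the condition on its type, each point of $\mathcal G$ originally has probability at most $2^{-n(r+H(A|B)-o(1))}$. Hence

$$H(M,A^n)\ge n\big(r+H(A|B)-o(1)\big). \tag{13}$$

We next use Marton's inequality [13]. A product measure on $\mathcal Y^n$ can be coupled with its conditioning on a set of measure $\pi$ so that the expected fraction of differing coordinates is at most $\sqrt{\log(1/\pi)/n}$.

Apply this to each point of $\mathcal G$, conditioning on $\mathcal F$. We obtain a sequence $\tilde Y^n$ that differs from $Y^n$ in $o(n)$ positions on average, and such that $Z=(M,V^n)$ always lies in $\mathcal L(\tilde Y^n)$. Fano's inequality, applied to each coordinate, gives

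$$H(Z|Y^n)\le H(\tilde Y^n|Y^n)+H(Z|\tilde Y^n)\le n(\kappa+o(1)). \tag{14}$$

Put $W_i=(Z,Y^{i-1},A_{i+1}^n)$. Let $T$ be an independent uniform time, let $W=(T,W_T)$, and let $B,A,V,X,Y$ be the letters at time $T$. Then

$$H(M,A^n)=H(Z)+H(A^n|Z) \tag{15}$$

$$\le H(Y^n)+H(A^n|Z)-H(Y^n|Z)+n(\kappa+o(1)) \tag{16}$$

$$=H(Y^n)+\sum_{i=1}^n\big(H(A_i|W_i)-H(Y_i|W_i)\big)+n(\kappa+o(1)) \tag{17}$$

$$\le n\big(H(Y|B)+H(A|B,V,W)-H(Y|B,V,W)+\kappa+o(1)\big). \tag{18}$$

Eq. (15) holds because $Z$ contains $M$ and is a function of $(M,A^n)$.

Eq. (16) follows from (14).

Eq. (17) is obtained by summing $H(Y^{i-1},A_i^n|Z)-H(Y^i,A_{i+1}^n|Z)$ over $i$.

Eq. (18) uses $H(Y^n)\le nH(Y|T)\le nH(Y|B)$ and the fact that $W$ determines $(B,V)$.

The law of $(B,A)$ tends to $\mathcal P_{\sf bus}$. Combining (13) and (18), we get

$$r-\kappa\le I(V,W;Y|B)-I(V,W;A|B)+o(1). \tag{19}$$

Because the channel is memoryless, $Y$ has law $\mathcal T(\cdot|X,S)$ given $(B,A,X,W)$. By convexity, the law of $(A,X)$ is within $\rho$ of the corresponding marginal of an element of $\mathcal Q$.

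Apply Carathéodory's theorem to the conditional laws of $(B,A,X)$ given $W$. We can keep at most $|\mathcal B||\mathcal U||\mathcal S||\mathcal X|+1$ of them while preserving the law of $(B,A,X)$ and the value of $H(A|W)-H(Y|W)$. Each retained value of $W$ still determines $(B,V)$, so (19) is preserved.

The alphabets are now fixed. A subsequence converges to an element of $\mathbb Q(\mathcal P_{\sf bus})$, and this limit contradicts (12). ∎

The bound is uniform over encoders and lists. It therefore also holds when they depend on independent randomness.

### Proof of Theorem III.1, part 2, and of Corollary III.3

Consider a stationary ergodic pair with marginal $\mathcal P_{\sf us}$ and source entropy rate $\bar H<R$. By the Shannon–McMillan–Breiman theorem, $-t^{-1}\log\mathbb P(U^t)\to\bar H$ almost surely. Hence
$$\frac1n\max_{t\le n}\big|-\log\mathbb P(U^t)-t\bar H\big|\to0 .$$
The ergodic theorem gives the same statement for letter counts. Taking differences, we see that for every $\eta>0$ the pair is $(R,\eta)$-admissible and steady with probability tending to one. With Theorem III.2, part 1, this proves the first claim of Corollary III.3.

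Now choose a splitting with $H(U|B)\le R'<R$ and $\sup\gamma<0$. Let $(B_i)$ be the stationary Markov chain that is redrawn from $\mathcal P_{\sf b}$ with probability $\lambda>0$ at each step, and otherwise stays unchanged. Draw $(U_i,S_i)$ memorylessly given $B_i$.

This process is stationary and ergodic. The entropy rate of its source is at most
$$H(U|B)+h(\lambda)+\lambda\log|\mathcal B|,$$
which is less than $R$ for small $\lambda$.

Condition on $B^n$ and apply Lemma C.1 with $V=U$ and $r=\kappa=0$, the list being the decoder's output. The type of $(B^n,U^n,S^n)$ converges to $\mathcal P_{\sf bus}$. So every scheme succeeds with tolerance $\rho$ with probability tending to zero. Since the pair is steady with probability tending to one, both remaining claims follow. ∎

### Proof of Theorem III.2, part 3

Choose a splitting with $H(V|B)\le R'$ for which the supremum in (5) is less than $-\kappa$. Choose $b^n$ with type tending to $\mathcal P_{\sf b}$, placing all the letters $\diamond$ at the end. Let $n_1$ be the number of other letters.

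*The source.* Let $G:\mathcal U^{n_1}\to\mathcal U^{n-n_1}$ be a random table. All letters of all its entries are independent, with law $\mathcal P_{\sf u|b}(\cdot|\diamond)$.

For $i\le n_1$, the predictor returns $\mathcal P_{\sf u|b}(\cdot|b_i)$. For $i>n_1$, it returns the point mass at the corresponding letter of $G(u^{n_1})$. Each call thus reads at most one entry of $G$.

Draw $U^n$ from this predictor, and draw each $S_i$ from $\mathcal P_{\sf s|bu}(\cdot|b_i,U_i)$. The last $n-n_1$ letters have code length zero. By the law of large numbers, the pair is $(R,\eta)$-admissible with probability tending to one, for every $\eta>0$.

*An equivalent experiment.* First draw independent $A_i\sim\mathcal P_{\sf us|b}(\cdot|b_i)$, and an independent table $G'$ with the same law as $G$. Then obtain $G$ from $G'$ by replacing the entry at $U^{n_1}$ with $U_{n_1+1}^n$. This gives the same joint law of $(G,U^n,S^n)$.

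Fix $G'$ and the randomness of the scheme. The encoder's output is now a function of $A^n$, however many calls it makes.

Run the decoder on $Y^n$ with the table $G'$. Let $\mathcal L(Y^n)$ contain the addresses that it reads and the first $n_1$ letters of its output. This list has at most $2^{\kappa n}+1$ entries.

The runs with $G$ and with $G'$ agree until the address $U^{n_1}$ is read. If the true run decodes correctly, it follows that $U^{n_1}\in\mathcal L(Y^n)$. Since $U^{n_1}$ determines $V^n$, Lemma C.1 with $r=0$ shows that the success probability with tolerance $\rho$ tends to zero. ∎

### Proof of Theorem III.5, part 2

*The source.* Draw the words $\psi(m)$, $m\in\mathcal M$, independently from $\mathcal P_{\sf u}^{\otimes n}$. Let $\phi(u^n)$ be the least preimage of $u^n$, or $\bot$ if there is none.

Take $M$ uniform, put $U^n=\psi(M)$, and draw $S^n$ memorylessly from $\mathcal P_{\sf s|u}$. For every $\eta>0$, the pair is admissible with probability tending to one.

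*An equivalent experiment.* Draw $M$, an i.i.d. sequence $A^n$ and a table $\psi'$ independently. Obtain $\psi$ from $\psi'$ by setting $\psi(M)=U^n$. Let $\phi'$ be the least-preimage map of $\psi'$.

Fix $\psi'$ and the randomness of the scheme, and run the decoder with $(\phi',\psi')$. Form two lists:

- $\mathcal L_1(Y^n)$ contains the indices submitted to $\psi'$ or returned by $\phi'$;
- $\mathcal L_2(Y^n)$ contains the words submitted to $\phi'$, and the final output.

The maps $\psi$ and $\psi'$ can differ only at $M$. The maps $\phi$ and $\phi'$ can differ at a word $u^n$ only if $u^n=U^n$ or $\phi'(u^n)=M$. Correct decoding in the true run therefore implies
$$M\in\mathcal L_1(Y^n)\quad\text{or}\quad U^n\in\mathcal L_2(Y^n).$$

For the first event, apply Lemma C.1 with $B$ and $V$ constant and $r=R$. Its hypothesis is $C<R-\kappa$.

For the second, also fix $M$, and apply the lemma with $B$ constant, $V=U$ and $r=0$. Its hypothesis is $\Gamma_0<-\kappa$.

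With the smaller of the two tolerances, the success probability tends to zero. ∎

## Appendix D. Remaining Proofs

### Theorem III.1, part 3

The bound on $|\mathcal W|$ follows from the Carathéodory argument of Lemma C.1, after including $(B,U)$ in $W$.

For a fixed splitting, let $F(Q_{\sf x|bus})$ be the maximum of $\gamma$ over $W$. We have
$$\gamma=H(Y|B)-H(U,S|B)+\big(H(S|B,U,W)-H(Y|B,U,W)\big).$$
The maximum of the last bracket is an upper concave envelope. Hence $F$ is concave and upper semicontinuous.

Let $\chi(\lambda)=\max_{Q\in\mathcal Q}\mathbb E_Q\,\lambda(U,S,X,Y)$. By the minimax theorem, the supremum in (3) equals
$$\inf_\lambda\Big(\chi(\lambda)+\max_{Q_{\sf x|bus}}\big(F-\mathbb E\lambda\big)\Big)=\inf_\lambda\Big(\chi(\lambda)+\sum_b\mathcal P_{\sf b}(b)\,f_\lambda\big(\mathcal P_{\sf us|b}(\cdot|b)\big)\Big),$$
where $f_\lambda$ is the unconstrained maximum for a single value of $b$.

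Fix $\lambda$ and the conditional laws, and minimize over the weights $\mathcal P_{\sf b}$. This is a linear program with $|\mathcal U||\mathcal S|$ equalities and one entropy inequality. It has a solution with at most $|\mathcal U||\mathcal S|+1$ positive weights. ∎

### Corollary III.4

For a deterministic channel,
$$I(W;Y|U,B)-I(W;S|U,B)\le H(Y|U,S,B),$$
with equality for $W=Y$. This choice maximizes $\gamma$ and gives $I(W;B|Y)=0$. Hence $\Gamma^-=\Gamma$.

For any channel, choose $(W,X)$ to attain $C$, independently of $B$ given $(U,S)$. Then
$$\gamma-I(W;B|Y)=C-H(U|B,W,Y).$$
Thus $\Gamma^-(R')\ge C-R'$, and polynomial schemes achieve every $R<C$.

For the erasing channel, put $R_0=\mathbb P(S\in\mathcal S_0)H(U|S\in\mathcal S_0)$. Given $R>C$, take $C<R'<\min\{R,R_0\}$. Let $B=\diamond$ when $S\notin\mathcal S_0$. When $S\in\mathcal S_0$, let $B$ be a blank letter with probability $R'/R_0$, and let it reveal $U$ otherwise. Then $H(V|B)=R'$.

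The output is constant when $B\ne\diamond$, so these letters contribute at most $-R'$ to (5).

To bound the contribution of $\diamond$, let $W'=W$ when $B=\diamond$, and let $W'$ be a new constant letter otherwise. The event $\{S\in\mathcal S_0\}$ is determined by each of $W'$, $Y$ and $S$. The contribution therefore equals $I(W';Y)-I(W';U,S)$, which is at most $C$.

Hence $\Gamma^+(R')\le C-R'<0$, and Theorem III.2, part 3, applies. ∎

### Corollary IV.1

Use a kernel that attains $\Gamma_0$ and ignores $B$. By (9), conditioning on $B$ can only increase $\gamma$. When $R\ge H(U)$, the constant splitting is allowed and gives equality.

Without state or coordination, the supremum of $\gamma$ is $C-H(U|B)$. It is attained by an independent capacity-achieving input with $W=X$. ∎

### Proposition V.1

**Lemma D.1.** Let $U$ be binary with $H(U|B)=h(\bar p)$, and let $\bar p+D\le1/2$. There is a binary $X$ with $\mathbb P(X\ne U)\le D$ and $H(X|B)=h(\bar p+D)$.

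*Proof.* Put $y_b=H(U|B=b)$, $\bar y=h(\bar p)$ and $\Delta=h(\bar p+D)-\bar y$. Choose $\tau\in[0,1]$ with $\mathbb E(\tau-y_B)^+=\Delta$.

Whenever $y_b<\tau$, flip the likelier letter just enough to raise the entropy to $\tau$. Then $H(X|B)=\bar y+\Delta$. Also, $\mathbb E\min\{y_B,\tau\}=\tau-\Delta\le\bar y$. Using the convexity of $h^{-1}$ twice,
$$\begin{aligned}\mathbb P(X\ne U)&=h^{-1}(\tau)-\mathbb E\,h^{-1}(\min\{y_B,\tau\})\\&\le h^{-1}(\tau)-h^{-1}(\tau-\Delta)\\&\le h^{-1}(\bar y+\Delta)-h^{-1}(\bar y)=D.\qquad∎\end{aligned}$$

Let $p+D\le1/2$. For any splitting with $\bar p\le p$, take the input of Lemma D.1 and $W=X$.

Mrs. Gerber's lemma [20] states that $H(Y|B)\ge h\big(h^{-1}(H(X|B))\star\nu\big)$. Together with $H(X|Y)\le h(\nu)$, it gives
$$\gamma\ge h((\bar p+D)\star\nu)-h(\nu)-h(\bar p),$$
$$\gamma-I(W;B|Y)=H(X|B)-H(U|B)-H(X|Y)\ge h(\bar p+D)-h(\nu)-h(\bar p).$$
Both right-hand sides are nonincreasing in $\bar p$, since $h'$ is nonnegative and decreasing on $(0,1/2]$. Their values at $\bar p=p$ are thus lower bounds on $\Gamma(R)$ and $\Gamma^-(R)$.

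Conversely, let $B$ be a fair bit and let $U$ differ from $B$ with probability $p$, independently of $B$. Then $\mathbb P(X\ne B)\le p+D$, so
$$\gamma\le I(X;Y|B)-h(p)\le h((p+D)\star\nu)-h(\nu)-h(p).$$
The bound on $\Gamma(R)$ is therefore an equality. It changes sign at $D=q-p$, and the bound on $\Gamma^-(R)$ changes sign at $D=t-p$. Both expressions are continuous in $R$, so (a) and (b) follow from Theorems III.1 and III.2. Moreover, $t-q=\nu(1-2q)\le\nu$.

Finally, $\Gamma_0=-h(\nu)<0$, so (c) follows from Theorem III.5. ∎

### Proposition V.2

Let $W$ be an independent Bernoulli($D$) variable. Send $X=U\oplus W$ on non-erased positions and $X=U$ elsewhere. For every splitting with $H(U|B)\le R$,
$$\gamma\ge I(W;Y|U,B)-R=(1-e)\big(h(D\star\nu)-h(\nu)\big)-R .$$

For $R\le e$, consider the splitting that reveals the state, reveals $U$ on non-erased positions, and leaves total entropy $R$ on erased positions. By concavity of $h$, it gives the reverse inequality. This determines $\Gamma(R)$ for $R\le e$. Its zero lies below $e$, so the first claim follows from Theorem III.1 and Theorem III.2, part 1.

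Since the output reveals the state,
$$I(W;Y)-I(W;U,S)=I(W;Y|S)-I(W;U|S).$$
The maximum is $C=(1-e)C_\nu(D)$, which is less than $e$. The second claim follows from Corollary III.4. ∎

## References

[1] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Problems of Control and Information Theory*, vol. 9, no. 1, pp. 19–31, 1980.

[2] T. Kalker and F. M. J. Willems, "Capacity bounds and constructions for reversible data-hiding," in *Proc. Int. Conf. Digital Signal Processing*, 2002.

[3] Y.-H. Kim, A. Sutivong, and T. M. Cover, "State amplification," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, pp. 1850–1859, 2008.

[4] P. Cuff, H. Permuter, and T. M. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4181–4206, 2010.

[5] P. Cuff and C. Schieler, "Hybrid codes needed for coordination over the point-to-point channel," in *Proc. Allerton Conf.*, 2011.

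[6] M. Le Treust, "Correlation between channel state and information source with empirical coordination constraint," in *Proc. IEEE Information Theory Workshop*, 2014.

[7] J. Fridrich, M. Goljan, and R. Du, "Lossless data embedding: new paradigm in digital watermarking," *EURASIP J. Applied Signal Processing*, 2002.

[8] V. Y. F. Tan, "A formula for the capacity of the general Gel'fand–Pinsker channel," arXiv:1210.1091.

[9] N. Merhav, "Finite-state source-channel coding for individual sequences with source side information at the decoder," arXiv:2107.08778.

[10] I. Marić, A. Goldsmith, G. Kramer, and S. Shamai, "On the capacity of interference channels with one cooperating transmitter," arXiv:0710.3375.

[11] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[12] J. Townsend, T. Bird, and D. Barber, "Practical lossless compression with latent variables using bits back coding," in *Proc. ICLR*, 2019.

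[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, pp. 445–446, 1986.

[14] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, no. 2, 2020.

[15] H. Wee, "On pseudoentropy versus compressibility," in *Proc. IEEE Conf. Computational Complexity*, 2004.

[16] L. H. Harper, "Optimal numberings and isoperimetric problems on graphs," *J. Combinatorial Theory*, vol. 1, pp. 385–393, 1966.

[17] H. Buhrman, L. Fortnow, I. Newman, and N. Vereshchagin, "Increasing Kolmogorov complexity," in *Proc. STACS*, 2005.

[18] R. J. Barron, B. Chen, and G. W. Wornell, "The duality between information embedding and source coding with side information and some applications," *IEEE Trans. Inf. Theory*, vol. 49, no. 5, pp. 1159–1180, 2003.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

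[20] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, no. 6, pp. 769–772, 1973.
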